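# Optimistic Rates from a Fixed Number of Label Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for Learning from Label Proportions (LLP) with i.i.d. bags improve as more bags are collected. We ask how the achievable error depends on the best-in-class error $L^\star$ and the bag size $k$ when the number of bags $n$ is *fixed*. We determine the minimax rate over classes of VC dimension $d$, with no logarithmic gaps. For very large bags, it is $\Theta(1)$ if $n\le 2d$, $\Theta((\log 1/L^\star)^{-1/d})$ if $n=2d+1$, and $\Theta((L^\star)^{1-2d/(n-1)})$ if $n\ge 2d+2$. The debiased square loss of Li et al. (2024) attains these rates, whereas the ordinary square loss and EasyLLP fail for every fixed $n$. A small modification of the debiased loss is optimal at every bag size. The case $n=2d+1$ rests on a sharp hitting estimate for Gaussian processes indexed by VC classes.

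## 1 Introduction

In LLP, a learner sees unlabeled instances in groups, called bags, together with the fraction of positive labels in each group. Li, Chen, Javanmard and Mirrokni (2024) proved *optimistic rates* for this problem, that is, bounds which improve when the class contains an accurate predictor. Their bounds, like their later refinements, become small only as the number of bags grows.

The number of released aggregates is often the quantity that cannot grow. An election has a fixed set of districts, and a reporting system may publish only a few totals. Can a fixed number of aggregates pin down an accurate classifier, and how much label noise can this survive? We answer both questions up to constant factors.

**Problem Formulation.** Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. Examples $z_{ij}=(x_{ij},y_{ij})$, for $i\in[n]$ and $j\in[k]$, are drawn i.i.d. from a distribution $\mathcal D$. The learner sees every $x_{ij}$ and the proportions $\alpha_i=\frac1k\sum_j y_{ij}$. Write
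$$\mathcal L(f)=\mathbb P[f(x)\ne y],\qquad L^\star=\inf_{f\in\mathcal F}\mathcal L(f),\qquad \eta=L^\star+1/k .$$
We fix $d$ and $n$ and study the error as $\eta\to0$.

**Notation.** Throughout, $m=n-1$. Positive constants $C,c$ depend only on $d,n$ and may change between occurrences. The constant $C_\delta$ may also depend on the failure probability $\delta$. We take $\mathcal F$ countable to avoid measurability issues. Our rates involve two functions:
$$\psi(\eta)=\begin{cases}1,&n\le 2d,\\ (\log (1/\eta))^{-1/d},&n=2d+1,\\ \eta^{1-2d/(n-1)},&n\ge 2d+2,\end{cases}\qquad\qquad \chi(\eta)=\big(k\,\eta^{\,n+1-2d}\big)^{1/n}.$$

### 1.1 Our Contributions

Together, our results show that **the minimax error is $\Theta(\min\{\psi(\eta),\chi(\eta)\})$.** The table gives the two extreme regimes.

| Number of bags | $k\le 1/L^\star$ | $k\ge 1/(L^\star)^2$ |
|---|---|---|
| $n\le 2d$ | $1$ | $1$ |
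| $n=2d+1$ | $k^{-1/(2d+1)}$ | $(\log 1/L^\star)^{-1/d}$ |
| $n\ge 2d+2$ | $k^{-(1-2d/n)}$ | $(L^\star)^{1-2d/(n-1)}$ |

**Optimistic Rates for Debiased Square Loss (Section 2):** With any $n\ge 2d+1$ bags, the debiased square loss achieves error $O(\psi(\eta))$. EasyLLP satisfies the same bound as the debiased loss in Li et al. (2024), yet no fixed number of bags suffices for it.

**An Optimal Rule for Every Bag Size (Section 3):** Replacing one square in the debiased loss by an absolute value improves the bound to $O(\min\{\psi(\eta),\chi(\eta)\})$. The rule has no tuning parameters.

**Lower Bounds (Section 4):** One class of VC dimension $d$ gives matching lower bounds in all regimes. In particular, $2d+1$ bags are necessary even without noise. With noise, the best bag size is of order $1/L^\star$.

### 1.2 Related Work

**Learning from Label Proportions.** Yu et al. (2014) introduced empirical proportional risk minimization (EPRM), and Busa-Fekete et al. (2023) introduced EasyLLP. Li et al. (2024) proved excess error $\widetilde O(k^2d/n+\sqrt{L^\star k^2d/n})$, and a realizable lower bound of $\Omega(d/\log k)$ bags for $k=O(2^d/\log d)$. Busa-Fekete et al. (2025) and Applebaum et al. (2025) removed the polynomial dependence on $k$, obtaining rates of order $1/n$ and $1/\sqrt n$ for finite classes. None of these upper bounds vanishes with $n$ fixed. The $\Omega(1/n)$ lower bound of Busa-Fekete et al. (2025) concerns excess square loss with random labels, so it is consistent with our results.

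Two unlabeled sets suffice when they are sampled with different, known class priors (Lu et al., 2019). Our bags all share one prior.

**Random Projections and Hitting Probabilities.** The factor two in $2d$ is familiar from coin weighing (Erdős and Rényi, 1963): a random count carries about $\frac12\log_2 k$ bits. Following Hunt and Kaloshin (1999), Barański, Gutman and Śpiewak (2023) showed that a typical $m$-dimensional projection of a set of box dimension $D<m$ has, almost everywhere, a pointwise Hölder inverse of every exponent below $1-D/m$. Our polynomial rates are endpoint analogues with $D=2d$, and they build on the same counting idea.

The case $n=2d+1$ corresponds to $D=m$, where counting gives nothing. It is related to polarity of points in the critical dimension, studied by Talagrand (1998), Dalang, Mueller and Xiao (2017), and Hakiki, Lee and Xiao (2026). We borrow Talagrand's idea of examining sojourn times at many scales. Those works treat fields indexed by Euclidean space with suitable spectral representations. We need a quantitative bound for an arbitrary VC class.

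## 2 Debiased Square Loss

Let $g_f(x,y)=f(x)-y$. The learner can compute the residuals
$$S_i(f)=\sum_{j=1}^k g_f(z_{ij})=\sum_{j=1}^k f(x_{ij})-k\alpha_i,\qquad \bar g_f=\frac1{nk}\sum_{i=1}^n S_i(f).$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the $m$-dimensional space of vectors with coordinate sum zero. The rule $\hat f_{\rm DSQ}$ of Li et al. (2024) minimizes
$$\hat L_{\rm DSQ}(f)=\frac{|S(f)|^2}{nk}-(k-1)\bar g_f^2=\frac{|\Pi S(f)|^2}{nk}+\bar g_f^{2}$$
over $\mathcal F$. The second expression gives
$$\mathbb E\hat L_{\rm DSQ}(f)=\Big(\frac{n-1}{n}+\frac1{nk}\Big)\mathrm{Var}(g_f)+(\mathbb Eg_f)^2\le\mathcal L(f).\tag{1}$$

### 2.1 Main Result: Optimistic Rates from $2d+1$ Bags

**Theorem 1.** *Let $n\ge 2d+1$ and $\delta\in(0,1)$. For every $\mathcal D$ and $k$ with $\eta\le1/2$, with probability at least $1-\delta$,*
$$\mathcal L(\hat f_{\rm DSQ})\le C_\delta\,\psi(\eta).$$

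With $n$ fixed, $\hat L_{\rm DSQ}(f)$ need not concentrate even for a single $f$, so uniform convergence is unavailable. We use anti-concentration instead: an inaccurate predictor is unlikely to have a *very* small empirical loss.

**Lemma 1.** *Let $n\ge2d+1$, $1/k\le u\le1/16$ and $\varepsilon\in(0,1)$. Let $\mathcal E_{\rm DSQ}$ be the event that some $f\in\mathcal F$ has $\mathcal L(f)>\varepsilon$ and $\hat L_{\rm DSQ}(f)\le u$.*

*(a) We have $\mathbb P[\mathcal E_{\rm DSQ}]\le Cu^{-d}(u/\varepsilon)^{m/2}$.*

*(b) If $n=2d+1$, then $\mathbb P[\mathcal E_{\rm DSQ}]\le C\varepsilon^{-d}/\log(1/u)$.*

**Proof Sketch.** At resolution $u$ there are about $u^{-d}$ predictors. Each inaccurate one passes the test with probability about $(u/\varepsilon)^{m/2}$, and chaining turns this count into (a). When $m=2d$ the powers of $u$ cancel, so the expected number of false matches need not vanish. However, false matches come in clusters of size about $\log(1/u)$, which makes the existence of one less likely by that factor. Appendices A and B contain the full proof.

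**Proof of Theorem 1.** If $\eta\ge(\delta/16)^2$, the claim holds by enlarging $C_\delta$. Otherwise $u=4\eta/\delta$ satisfies $1/k\le u\le\min\{1/16,\sqrt\eta\}$, so $\psi(u)\le C_\delta\psi(\eta)$.

Pick $f^\circ\in\mathcal F$ with $\mathcal L(f^\circ)\le\eta$. By (1) and Markov's inequality, $\hat L_{\rm DSQ}(\hat f_{\rm DSQ})\le\hat L_{\rm DSQ}(f^\circ)\le u$ with probability at least $1-\delta/2$. For every $n\ge 2d+1$, Lemma 1 says that $\mathbb P[\mathcal E_{\rm DSQ}]\le C(\psi(u)/\varepsilon)^{m/2}$. This is at most $\delta/2$ for $\varepsilon=C_\delta\psi(u)$. ∎

### 2.2 Square Loss and EasyLLP Fail for Every Fixed $n$

**Proposition 1.** *Fix $n$ and let $k\to\infty$. There is a class of two predictors with the following properties.*

*(a) For every $L\in(0,1/4)$, there is a distribution with $L^\star=L$ on which the minimizer of $|S(f)|^2$ has error $1/2-2L^2$ with probability tending to one.*

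*(b) There is a realizable distribution on which EasyLLP has error $1/2$ with probability bounded away from zero.*

Part (a) uses the same bias mechanism as the examples of Scott and Zhang (2020) and Li et al. (2024).

**Proof.** Let $x=(x_1,x_2)$ consist of independent bits, with $x_1$ fair, and let $f_1(x)=x_1$ and $f_2(x)=x_2$.

For (a), take $x_2\sim\mathrm{Ber}(1/2-L)$ and $y=x_1\omega$, where $\omega\sim\mathrm{Ber}(1-2L)$ is independent of $x$. Then $\mathcal L(f_1)=L$ and $\mathcal L(f_2)=1/2-2L^2$. But $S_i(f_1)/k\to L$ and $S_i(f_2)/k\to0$ in probability.

For (b), take $x_2$ fair and $y=x_1$. When $\mathbb P[y=1]=1/2$, the EasyLLP objective equals $-\frac2n\sum_i(\alpha_i-\frac12)\sum_jf(x_{ij})$, up to a term independent of $f$. Its value at $f_2$ minus its value at $f_1$ converges in law to $\frac1{2n}\sum_iG_i(G_i-G_i')$, where the $G_i,G_i'$ are independent standard normals. This limit is negative with positive probability. ∎

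## 3 Absolute Bias Learning Rule

Debiasing largely ignores the total residual, and so gives up one of the $n$ measurements. When bags contain few mislabeled points, that measurement is still informative. To recover it, let $\hat f_{\rm ABS}$ minimize
$$\hat L_{\rm ABS}(f)=\frac{|\Pi S(f)|^2}{nk}+|\bar g_f| .$$

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*
$$\mathcal L(\hat f_{\rm ABS})\le C_\delta\min\{\psi(\eta),\chi(\eta)\}.$$

Under realizability, this rule, $\hat f_{\rm DSQ}$ and EPRM have the same minimizers. All three then have error $O(k^{-(1-2d/n)})$. The proof needs one more estimate, established in Appendix B.

**Lemma 2.** *In the setting of Lemma 1, define $\mathcal E_{\rm ABS}$ using $\hat L_{\rm ABS}$ in place of $\hat L_{\rm DSQ}$. Then $\mathbb P[\mathcal E_{\rm ABS}]\le C(\chi(u)/\varepsilon)^{n/2}$.*

**Proof of Theorem 2.** Since $\chi(\eta)\ge\eta^{1-2d/n}$, we may again assume $\eta<(\delta/16)^2$. Take $u$ and $f^\circ$ as before. We have $\mathbb E\hat L_{\rm ABS}(f^\circ)\le2\eta$, so with probability at least $1-\delta/2$,
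$$\hat L_{\rm DSQ}(\hat f_{\rm ABS})\le\hat L_{\rm ABS}(\hat f_{\rm ABS})\le u .$$
Apply whichever of Lemmas 1 and 2 gives the smaller error, noting that $\chi(u)\le C_\delta\chi(\eta)$. ∎

## 4 Lower Bounds

No learning rule improves on Theorem 2, even if it is improper, randomized, and knows the distribution of $x$.

**Theorem 3.** *For every $d\ge1$ there is a class of VC dimension $d$ with the following property. For every $n\ge1$ there are $\eta_0,c>0$ such that, whenever $L\ge0$ and $\eta:=L+1/k\le\eta_0$, every learning rule $\hat f$ admits a distribution with $L^\star\le L$ on which*
$$\mathbb P\big[\mathcal L(\hat f)\ge c\min\{\psi(\eta),\chi(\eta)\}\big]\ge1/2 .$$

The proof is in Appendix C. We note two consequences.

- The rate is much larger than $\eta$ as $\eta\to0$, so it is also the minimax rate for the excess error $\mathcal L(\hat f)-L^\star$.
- Larger bags first help and then hurt. For $d=1$ and $n=3$, bags of size $1/L^\star$ give error $\Theta((L^\star)^{1/3})$, while bags of size $1/(L^\star)^2$ give only $\Theta(1/\log(1/L^\star))$.

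## 5 Discussion

The error can be made to vanish with $L^\star+1/k$, uniformly over classes of VC dimension $d$, exactly when $n\ge2d+1$. For very large bags, one further bag changes the sensitivity to noise from logarithmic to polynomial.

Our results are statistical and worst-case. We have not tracked how the constants depend on $d$, $n$ and $\delta$, and the hard distributions vary with $k$. Particular classes can need fewer bags: one suffices for thresholds on the line. Finding the exact number for halfspaces is a natural next question.

## References

- M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 1993.
- L. Applebaum, T. Dick, C. Gentile, H. Kaplan, T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.
- K. Barański, Y. Gutman, A. Śpiewak. Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918, 2023.
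- R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, A. Muñoz Medina. Easy learning from label proportions. *NeurIPS*, 2023.
- R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, U. Stemmer. Nearly optimal sample complexity for learning with label proportions. *ICML*, 2025.
- V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 2014.
- R. Dalang, C. Mueller, Y. Xiao. Polarity of points for Gaussian random fields. *Ann. Probab.*, 2017.
- P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- Y. Hakiki, C. Y. Lee, Y. Xiao. Polarity of points for Gaussian random fields in critical dimension. arXiv:2604.08129, 2026.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
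- B. Hunt, V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 1999.
- G. Li, L. Chen, A. Javanmard, V. Mirrokni. Optimistic rates for learning from label proportions. *COLT*, 2024. arXiv:2406.00487.
- N. Lu, G. Niu, A. K. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. *ICLR*, 2019.
- C. Scott, J. Zhang. Learning from label proportions: a mutual contamination framework. *NeurIPS*, 2020.
- M. Talagrand. Multiple points of trajectories of multiparameter fractional Brownian motion. *Probab. Theory Related Fields*, 1998.
- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- F. Yu, K. Choromanski, S. Kumar, T. Jebara, S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.

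## A Hitting Probabilities in the Critical Dimension

Call a subset of a Hilbert space *non-obtuse* if $\langle s-t,s'-t\rangle\ge0$ for all its points $s,s',t$. Applying this condition at all three vertices gives
$$0\le\langle s-t,s'-t\rangle\le\min\{\|s-t\|^2,\|s'-t\|^2\}.\tag{2}$$
Every set of $\{0,1\}$-valued functions in $L_2$ is non-obtuse, and so is every translate of such a set.

Let $t\mapsto\Gamma t\in\mathbb R^m$ be the centered linear Gaussian process whose coordinates are independent, each with covariance $\langle s,t\rangle$.

**Theorem 4.** *Let $0<\rho<\sigma$, and suppose that $\ell=\log(\sigma/\rho)$ is sufficiently large in terms of $m$. Let $T$ be a finite set such that*

1. *$T\cup\{0\}$ is non-obtuse, and $\|t\|\ge\sigma$ for all $t\in T$;*
2. *for every $r\in[\rho,\sigma]$, $T$ can be partitioned into at most $Kr^{-m}$ sets of diameter at most $r$.*

*Then, with constants depending only on $m$,*
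$$\mathbb P\Big[\min_{t\in T}|\Gamma t|\le\rho\Big]\le C\sigma^{-m}\Big(\frac K\ell+|T|\rho^me^{-c\ell^{1/4}}\Big).$$

**Proof.** We construct one sojourn time for each of many separated ranges of scales. Each has small expectation, but a hit is likely to make one of them large. Set $a_0=\sigma$ and, for $i\ge1$,
$$\ell_i=\frac{\ell}{6i^2},\qquad b_i=a_{i-1}e^{-2\ell_i},\qquad a_i=a_{i-1}e^{-3\ell_i}.$$
Since $\sum_i3\ell_i<\ell$, all these scales lie in $[\rho,\sigma]$.

**Step 1: Equilibrium measures.** We use a classical construction from potential theory. Let
$$\kappa_i(s,t)=(a_i^2+\|s-t\|^2)^{-m/2}\,\mathbf 1\{\|s-t\|\le b_i\}.$$
Let $\pi$ minimize $\sum_{s,t}\pi(s)\pi(t)\kappa_i(s,t)$ over probability measures on $T$, and call the minimum $I$. Put $\mu_i=\pi/I$ and $U_i(t)=\sum_s\mu_i(s)\kappa_i(s,t)$. First-order optimality gives
$$U_i\ge1\text{ on }T,\qquad U_i=1\text{ on the support of }\mu_i.\tag{3}$$

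By assumption 2 and Cauchy–Schwarz, $(\pi\otimes\pi)\{\|s-t\|\le r\}\ge r^m/K$. We also have
$$\kappa_i(s,t)\ge c\int_{a_i}^{b_i}r^{-m-1}\mathbf 1\{\|s-t\|\le r\}\,dr .$$
Hence $I\ge c\ell_i/K$, and
$$\mu_i(T)\le CKi^2/\ell.\tag{4}$$

Define $\phi_a(x)=a^{-m}e^{-|x|^2/(2a^2)}$ and the sojourn times
$$Z_i=\sum_s\mu_i(s)\phi_{a_i}(\Gamma s).$$
Let $A_j$ be the event that $Z_i\le1/4$ for all $1\le i<j$. Set $J=\lfloor\ell^{1/4}\rfloor$, $\lambda=2^{-m/2-2}$ and $q=(1-\lambda)/(1-\lambda/2)<1$. Steps 2–4 show that
$$\mathbb E[\phi_a(\Gamma t)\mathbf 1_{A_j}]\le2\sigma^{-m}q^{j-1}\qquad\text{for all }t\in T,\ 1\le j\le J,\ 0<a\le a_j.\tag{5}$$

**Step 2: One range of scales.** Fix $t,j,a$ as in (5). Let $\nu_i$ be the restriction of $\mu_i/U_i(t)$ to $\{s:\|s-t\|\le b_i\}$. By (3), $\nu_i\le\mu_i$. Define
$$D_i(s)=a_i^2+\|s-t\|^2,\qquad D_i(s,s')=D_i(s)D_i(s')-\langle s-t,s'-t\rangle^2 .$$
We claim that
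$$\sum_s\nu_i(s)D_i(s)^{-m/2}=1,\qquad M_i:=\sum_{s,s'}\nu_i(s)\nu_i(s')D_i(s,s')^{-m/2}\le1/\lambda.\tag{6}$$
The equality holds by definition. For the inequality, suppose that $\|s-t\|\le\|s'-t\|$. By (2),
$$D_i(s,s')\ge D_i(s)\big(D_i(s')-\langle s-t,s'-t\rangle\big)\ge\tfrac12D_i(s)\big(a_i^2+\|s-s'\|^2\big).$$

For $s$ in the support of $\nu_i$, consider $\sum_{s'}\nu_i(s')(a_i^2+\|s-s'\|^2)^{-m/2}$. The terms with $\|s-s'\|\le b_i$ contribute at most $U_i(s)=1$. The other terms have $\|s-s'\|>\|s'-t\|$, so they contribute at most $1$ by the equality in (6). Accounting for the two orderings of $s,s'$ gives $M_i\le2\cdot2^{m/2}\cdot2=1/\lambda$.

**Step 3: Different ranges nearly factorize.** For each $1\le i<j$, choose zero, one or two points from the support of $\nu_i$, allowing repetition. List them as $s_1,\dots,s_p$, and let $i(l)$ be the range for which $s_l$ was chosen. The Gaussian integral formula gives
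$$\mathbb E\Big[\phi_a(\Gamma t)\prod_{l=1}^p\phi_{a_{i(l)}}(\Gamma s_l)\Big]=(\det G)^{-m/2}.$$
Here $G$ is the Gram matrix of $\tilde t=t+ae_0$ and the vectors $\tilde s_l=s_l+a_{i(l)}e_l$, where the $e_l$ are new orthonormal directions.

Replace these vectors by $-\tilde t$ and $\tilde s_l-\tilde t$, which preserves the determinant. With $s_0=0$ and $i(0)=0$, the new Gram matrix is
$$G'_{ll'}=\langle s_l-t,s_{l'}-t\rangle+a_{i(l)}^2\mathbf 1\{l=l'\ge1\}+a^2,\qquad 0\le l,l'\le p.$$
Form a block diagonal matrix $D$ from $G'$ by dropping the term $a^2$ and zeroing all entries with $i(l)\ne i(l')$. Block $0$ is $\|t\|^2$. Every other nonempty block has determinant $D_i(s)$ or $D_i(s,s')$. Moreover, $D\succeq\mathrm{diag}(a_{i(l)}^2)$.

Let $\gamma=e^{-\ell_j}\le e^{-\sqrt\ell/6}$. For $i=i(l)<i'=i(l')$, inequality (2) gives
$$0\le\langle s_l-t,s_{l'}-t\rangle\le b_{i'}^2=e^{-\ell_{i'}}a_{i'-1}a_{i'}\le\gamma a_ia_{i'}.$$
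Also $a^2\le\gamma a_{j-1}^2$. Thus $|(G'-D)_{ll'}|\le2\gamma a_{i(l)}a_{i(l')}$ for all $l,l'$. The matrices have size less than $2j$, so Cauchy–Schwarz yields
$$(1-4j\gamma)D\preceq G'\preceq(1+4j\gamma)D.$$
Since $j^2\gamma$ is small for large $\ell$, it follows that
$$\big|(\det G)^{-m/2}-(\det D)^{-m/2}\big|\le Cj^2\gamma\,(\det D)^{-m/2}.\tag{7}$$

**Step 4: Proof of (5).** Let $Y_i=\sum_s\nu_i(s)\phi_{a_i}(\Gamma s)$, so that $0\le Y_i\le Z_i$. Expand the product below, apply (7) to each term, and sum using (6):
$$\begin{aligned}
\mathbb E\Big[\phi_a(\Gamma t)\prod_{i<j}(1-\lambda Y_i)^2\Big]
&\le\|t\|^{-m}\Big(\prod_{i<j}(1-2\lambda+\lambda^2M_i)+Cj^2\gamma\prod_{i<j}(1+2\lambda+\lambda^2M_i)\Big)\\
&\le\sigma^{-m}\big((1-\lambda)^{j-1}+Cj^22^j\gamma\big)\\
&\le2\sigma^{-m}(1-\lambda)^{j-1}.
\end{aligned}$$
The last line holds for large $\ell$ because $j\le\ell^{1/4}$. On $A_j$, every factor $(1-\lambda Y_i)^2$ is at least $1-\lambda/2$. This proves (5).

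**Step 5: Conclusion.** Split according to the first $j<J$ with $Z_j>1/4$, if there is one. Markov's inequality gives
$$\mathbb P\Big[\min_t|\Gamma t|\le\rho\Big]\le4\sum_{j<J}\mathbb E[Z_j\mathbf 1_{A_j}]+e^{1/2}\rho^m\sum_{t\in T}\mathbb E[\phi_\rho(\Gamma t)\mathbf 1_{A_J}].$$
By (4) and (5), the right side is at most $C\sigma^{-m}\big(\frac K\ell\sum_jj^2q^{j}+|T|\rho^mq^{J}\big)$. The theorem follows. ∎

## B Proofs for Sections 2 and 3

The standard facts used here are stated in Appendix D.

### B.1 Proof of Lemma 1(a) and Lemma 2

Put $a=ku\ge1$. The two claimed bounds can be written as
$$C(k/a)^d\,a^{m/2}(k\varepsilon)^{-m/2}\qquad\text{and}\qquad C(k/a)^d\,a^{m/2+1}(k\varepsilon)^{-n/2}.\tag{8}$$
Both are trivial if $k\varepsilon<16a$, so assume $k\varepsilon\ge16a$.

**Step 1: Symmetrization.** Add an independent ghost bag, so that the examples form an $(n+1)\times k$ array. Each $f$ gives an array of residuals $g_f(z_{ij})$. Let
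$$\mathcal F_\varepsilon=\{f\in\mathcal F:\mathcal L(f)>\varepsilon,\ |\mathbb Eg_f|\le1/2\}.$$
For $f\in\mathcal F_\varepsilon$, no value of $g_f$ has probability above $\max\{3/4,1-\varepsilon\}$. Two independent examples therefore satisfy $g_f(z)\ne g_f(z')$ with probability at least $\varepsilon/4$.

Apply Fact 2 to $\mathcal F$, to the event $\{y=1\}$, and to these pair events on the first two rows. By Sauer's lemma, all the relevant growth functions are at most $Ck^d$. So, except with probability $Ck^de^{-ck\varepsilon}$, both of the following hold.

- Every $f\in\mathcal F$ has $|\bar g_f-\mathbb Eg_f|\le1/4$. Since a witness to $\mathcal E_{\rm DSQ}$ or $\mathcal E_{\rm ABS}$ has $|\bar g_f|\le1/4$, it lies in $\mathcal F_\varepsilon$.
- The residual array of every $f\in\mathcal F_\varepsilon$ has at least $k\varepsilon/8$ nonconstant columns.

The exceptional probability is at most $Ck^d(k\varepsilon)^{-n/2}$. Both bounds in (8) absorb it, because $m\ge2d$ and $a\ge1$.

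Permuting each column by an independent uniform permutation $\pi_j$ preserves the law of the examples. Fix an array with the second property, and let $T$ be the finite set of residual arrays of members of $\mathcal F_\varepsilon$. For $t\in T$ with columns $t_j$, let $S(t)$ consist of the first $n$ coordinates of $\sum_j\pi_jt_j$.

It suffices to bound the probability, over the permutations, that some $t\in T$ has $|\Pi S(t)|\le\sqrt{na}$. For Lemma 2, this $t$ must also satisfy $|\sum_iS_i(t)|\le na$.

**Step 2: Anti-concentration.** Let $v\in\{-1,0,1\}^{n+1}$ be nonconstant, and let $\xi$ consist of the first $n$ coordinates of a random permutation of $v$. Swapping unequal entries in positions $i$ and $n+1$ changes $\xi$ by a nonzero multiple of the $i$th unit vector. So the support of $\xi$ affinely spans $\mathbb R^n$, and that of $\Pi\xi$ affinely spans the range of $\Pi$.

Fix $t\in T$ and condition on the permutations in any fixed set of at most $a$ columns. At least $k\varepsilon/16$ nonconstant columns remain, and at least a $3^{-n-1}$ fraction of them equal one vector $v$. Fact 4 gives, conditionally and for every $x$,
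$$\mathbb P[\Pi S(t)=x]\le C(k\varepsilon)^{-m/2},\qquad\mathbb P[S(t)=x]\le C(k\varepsilon)^{-n/2}.$$

For Lemma 1(a), let $Q=\{x\in\mathbb Z^n:|\Pi x|\le(\sqrt n+6)\sqrt a\}$. For Lemma 2, add the constraint $|\sum_ix_i|\le5na$. The lattice $\Pi\mathbb Z^n$ has rank $m$, so $|\Pi Q|\le Ca^{m/2}$. In the second case we also have $|Q|\le Ca^{m/2+1}$. Under the same conditioning, therefore,
$$\mathbb P[S(t)\in Q]\le\beta,\tag{9}$$
where $\beta=Ca^{m/2}(k\varepsilon)^{-m/2}$ in the first case and $\beta=Ca^{m/2+1}(k\varepsilon)^{-n/2}$ in the second.

**Step 3: Chaining.** Measure the distance between arrays by the number of columns in which they differ. Let $T_l$ be a maximal subset of $T$ with pairwise distances greater than $a2^{-l}$. Fact 1, applied to the empirical measure, gives $|T_l|\le C(k/a)^d2^{ld}$. Once $a2^{-l}<1$, we have $T_l=T$.

For $l\ge1$, give each $t\in T_l$ a parent $t^-\in T_{l-1}$ within distance $a2^{1-l}$. Call this link *long* if $|\Pi S(t)-\Pi S(t^-)|>\sqrt a\,2^{-l/4}$.

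This difference is a sum of at most $a2^{1-l}$ independent bounded vectors. They are centered, since all coordinates of a randomly permuted column have the same mean. By Hoeffding's inequality, the link is long with probability at most $Ce^{-c2^{l/2}}$. This event involves at most $a$ columns, so (9) yields
$$\mathbb P[\text{the link from }t\in T_l\text{ is long and }S(t)\in Q]\le C\beta e^{-c2^{l/2}}.$$

Suppose that a witness exists in $T$. Follow its parents from the finest level, stopping just before the first long link, or at level $0$ if there is none. The projection of $S$ moves by at most $\sqrt a\sum_{l\ge1}2^{-l/4}\le6\sqrt a$. Its coordinate sum moves by at most $2n\sum_{l\ge1}a2^{1-l}=4na$. So the stopping point has $S(t)\in Q$. By a union bound, the probability of a witness is at most
$$C(k/a)^d\beta\Big(1+\sum_{l\ge1}2^{ld}e^{-c2^{l/2}}\Big)\le C(k/a)^d\beta .$$
This is (8). ∎

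### B.2 Proof of Lemma 1(b)

Here $m=2d$. Put $\Lambda=\log(1/u)$ and $\rho=u^{1/(12n)}$. We may assume that $\Lambda$ is sufficiently large and that $\varepsilon\ge1/\Lambda$, since otherwise the bound is trivial. Norms of functions are taken in $L_2(\mathcal D)$. Recall that $k\ge1/u$.

**Step 1: Reduction to a net.** Let
$$\mathcal G=\{g_f:\mathcal L(f)>\varepsilon,\ |\mathbb Eg_f|\le\rho^2\},$$
and let $T$ be a maximal subset of $\mathcal G$ with pairwise distances greater than $\rho/\Lambda^2$. Since $\|g_f-g_{f'}\|^2=\mathbb P[f\ne f']$, Fact 1 gives $|T|\le C\Lambda^{2m}\rho^{-m}$.

Let $\mathbb G_i$ be the empirical process of bag $i$, and put $X(g)=\Pi(\mathbb G_1g,\dots,\mathbb G_ng)$. Then $X(g_f)=\Pi S(f)/\sqrt k$. By Fact 3 and Markov's inequality, except with probability $C\Lambda^{-3/2}$,
$$\sup_f|\bar g_f-\mathbb Eg_f|\le\rho^2/2,\qquad\sup_{\|f-f'\|\le\rho/\Lambda^2}|X(g_f)-X(g_{f'})|\le\rho/8 .$$

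A witness to $\mathcal E_{\rm DSQ}$ has $|\bar g_f|\le\sqrt u\le\rho^2/2$ and $|X(g_f)|\le\sqrt{nu}\le\rho/8$. On the event above, it therefore has $g_f\in\mathcal G$, and so
$$\mathbb P[\mathcal E_{\rm DSQ}]\le\mathbb P\Big[\min_{t\in T}|X(t)|\le\rho/4\Big]+C\Lambda^{-3/2}.\tag{10}$$

**Step 2: Gaussian approximation.** Identify the range of $\Pi$ with $\mathbb R^m$. We have $X(t)=k^{-1/2}\sum_j\zeta_j(t)$, where $\zeta_j(t)=\Pi(t(z_{1j}),\dots,t(z_{nj}))$. The processes $\zeta_j$ are i.i.d., bounded and centered. They have the same covariance as
$$B(t)=\Gamma t-(\mathbb Et)\,\Gamma\mathbf 1,$$
where $\mathbf 1$ is the constant function.

Fix a smooth $h:\mathbb R^m\to[0,1]$ that equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. Put $\Phi(x)=1-\prod_{t\in T}(1-h(x_t/\rho))$. By the product rule, its third derivative in direction $v$ is bounded by $C\rho^{-3}(\sum_t|v_t|)^3$.

We use Lindeberg's method, replacing the $\zeta_j$ one at a time by independent copies of $B$. The Taylor terms of order at most two cancel in expectation, so
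$$|\mathbb E\Phi(X)-\mathbb E\Phi(B)|\le C|T|^3\rho^{-3}k^{-1/2}\le C\Lambda^{6m}u^{1/4}.$$
Furthermore, $\max_t|B(t)-\Gamma t|\le\rho^2|\Gamma\mathbf 1|\le\rho/2$, except with probability $C\rho$. Hence
$$\mathbb P\Big[\min_t|X(t)|\le\rho/4\Big]\le\mathbb P\Big[\min_t|\Gamma t|\le\rho\Big]+C/\Lambda.\tag{11}$$

**Step 3: Applying Theorem 4.** Adding the function $y$ to each element of $T\cup\{0\}$ gives a set of $\{0,1\}$-valued functions. So $T\cup\{0\}$ is non-obtuse. Every $t\in T$ has norm at least $\sigma=\sqrt\varepsilon$. Fact 1 gives assumption 2 with $K=C$, because $m=2d$. Finally, $\ell=\log(\sigma/\rho)\ge c\Lambda$. Thus
$$\mathbb P\Big[\min_t|\Gamma t|\le\rho\Big]\le C\varepsilon^{-d}\big(\Lambda^{-1}+\Lambda^{2m}e^{-c\Lambda^{1/4}}\big)\le C\varepsilon^{-d}/\Lambda .$$
Combining this with (10) and (11) proves the claim. ∎

## C Proof of Theorem 3

For $n\le2d$ the claimed rate is $1$, and a learner can always discard bags. It therefore suffices to treat $n\ge2d$.

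### C.1 Construction

Let $\mathcal X=\{\star\}\cup([d]\times\mathbb N\times\mathbb N\times\{0,1\})$. A point $(h,r,v,b)$ has a component $h$, a ray $r$, a position $v$ and a bit $b$. For $\theta=(w,t)\in\mathbb N^d\times\mathbb N^d$, define
$$f_\theta(\star)=0,\qquad f_\theta(h,r,v,b)=b\oplus\mathbf 1\{r=w_h,\ v\le t_h\}.$$
In each component, $f_\theta$ flips the bits along an initial segment of one ray.

No two points of one component are shattered. On different rays they cannot both be flipped, and on the same ray, flipping the farther point flips the nearer one. The points $(h,1,1,0)$ for $h\in[d]$ are shattered. So the VC dimension is $d$.

Let $W=\lceil C_1/\min\{\psi(\eta),\chi(\eta)\}\rceil$, where $C_1\ge2$ is chosen below. The ratio $\min\{\psi,\chi\}/\eta$ tends to infinity as $\eta\to0$, uniformly in $k$. For small enough $\eta_0$, we thus have $2\le W\le1/\eta$. Set
$$a=k\eta,\qquad M=\lceil k/W\rceil,\qquad P=\lceil a+\sqrt M\rceil,\qquad q=\frac{1-L}{dWM}.$$
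Then $1\le a\le M\le2k/W$ and $1/(4d)\le kq\le1/d$.

Let $b(v)=\lfloor(v-1)/P\rfloor\bmod2$, and define the sawtooth
$$H(s)=\sum_{v=1}^{s}(1-2b(v))\in[0,P].$$
Its purpose is to keep the expected counts in a short interval, while preventing nearby predictors from producing the same counts too often.

The marginal of $x$ puts mass $L$ on $\star$, and mass $q$ on each point $(h,r,v,b(v))$ with $h\in[d]$, $r\in[W]$ and $v\in[M]$. Under $\mathcal D_\theta$, the label is a fair coin at $\star$ and equals $f_\theta(x)$ elsewhere. Hence $L^\star=L/2$.

Draw $\theta$ uniformly from
$$\Theta=[W]^d\times\{\lceil M/2\rceil,\dots,M\}^d,\qquad|\Theta|\ge(k/2)^d.$$
If $w\ne w'$, then $f_\theta$ and $f_{\theta'}$ disagree on mass at least $Mq\ge1/(2dW)$. A predictor with error below $1/(4dW)$ therefore determines $w$. It suffices to show that every estimator $\hat w$ succeeds with probability at most $1/2$. By fixing its random seed, we may take $\hat w$ deterministic.

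### C.2 Reduction to Collisions

Let $\mathbf x$ be the array of instances, whose law does not depend on $\theta$. Put $f_0(\star)=0$ and $f_0(h,r,v,b)=b$. Given $\mathbf x$, observing the proportions is equivalent to observing
$$Y_i=\sum_j\big(y_{ij}-f_0(x_{ij})\big),\qquad i\in[n].$$
Under $\mathcal D_\theta$, these counts have the common mean
$$kL/2+kq\sum_hH(t_h)\in[kL/2,\ kL/2+P],$$
and variance at most $kL+k/W\le2M$.

Let $O$ be the set of integer points within distance $\sqrt{8nM}$ of the segment $\{(s,\dots,s):kL/2\le s\le kL/2+P\}$. Then $\mathbb P[Y\notin O]\le1/4$ by Markov's inequality, and $|O|\le CM^{m/2}P$.

Write $p_\theta(o\mid\mathbf x)$ for the conditional law of $Y$, and define the collision probability
$$\mathrm{col}(\theta,\theta')=\mathbb E_{\mathbf x}\sum_op_\theta(o\mid\mathbf x)\,p_{\theta'}(o\mid\mathbf x).$$
By Cauchy–Schwarz,
$$\begin{aligned}
\mathbb P[\hat w=w,\ Y\in O]^2
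&=\Big(\mathbb E_{\mathbf x}\sum_{o\in O}\frac1{|\Theta|}\sum_{\theta:\,w=\hat w(\mathbf x,o)}p_\theta(o\mid\mathbf x)\Big)^2\\
&\le\frac{|O|}{|\Theta|^2}\sum_{\theta,\theta':\,w=w'}\mathrm{col}(\theta,\theta').
\end{aligned}\tag{12}$$

### C.3 Counting Collisions

Fix $\theta,\theta'$ with $w=w'$. Given $x$, draw labels $y,y'$ independently under $\mathcal D_\theta$ and $\mathcal D_{\theta'}$, and let $\xi=y-y'$. Then $\mathrm{col}(\theta,\theta')=\mathbb P[\xi_1+\dots+\xi_k=0]^n$ for i.i.d. copies of $\xi$. We have
$$\varrho:=k\,\mathbb P[\xi\ne0]=kL/2+kq\|t-t'\|_1,\qquad\Delta:=k\,\mathbb E\xi=kq\sum_h\big(H(t_h)-H(t_h')\big).$$
With $R=a+\|t-t'\|_1$, we have $\varrho\le R\le4d(1+\varrho)$. Lemma 3 gives
$$\mathrm{col}(\theta,\theta')\le CR^{-n/2}e^{-\Delta^2/(2R)}.$$

Now sum over those $t'$ with $R\in[R_0,2R_0)$. There are at most $CR_0^{d-1}$ choices for the first $d-1$ coordinates. The last coordinate ranges over at most $C(1+R_0/P)$ monotone pieces of $H$. On each piece, $\Delta$ follows an arithmetic progression with step at least $1/(4d)$, so the exponential factors sum to at most $C\sqrt{R_0}$. The total contribution is at most
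$$CR_0^{d-1-m/2}(1+R_0/P).$$

Let $R_0$ run over $a,2a,4a,\dots$, up to $(d+1)M$, and put $\Sigma=\sum_{R_0}R_0^{d-m/2}$. Since $d-1-m/2\le-1/2$,
$$\sum_{t'}\mathrm{col}(\theta,\theta')\le C\big(a^{d-1-m/2}+\Sigma/P\big).$$
Substitute this into (12), using $P\le2a+\sqrt M$ and $a^{d-m/2}\le\Sigma$:
$$\mathbb P[\hat w=w,\ Y\in O]^2\le Ck^{-d}M^{n/2}a^{d-1-m/2}+Ck^{-d}M^{m/2}\Sigma.\tag{13}$$

Since $M\le2k/W$ and $a=k\eta$, the first term is at most $C(W\chi(\eta))^{-n/2}$. For the second term, observe that
$$\Sigma\le C\cdot\begin{cases}\sqrt M,&n=2d,\\ \log(1/\eta),&n=2d+1,\\ a^{d-m/2},&n\ge2d+2.\end{cases}$$
In each case the second term is at most $C(W\psi(\eta))^{-m/2}$.

These constants do not depend on $C_1$, so a large enough $C_1$ makes (13) at most $1/16$. Then $\mathbb P[\hat w=w]\le1/4+1/4=1/2$. For some $\theta$, the learner consequently has error at least $1/(4dW)\ge c\min\{\psi(\eta),\chi(\eta)\}$ with probability at least $1/2$. ∎

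## D Technical Lemmas

**Fact 1** (Haussler, 1995). *For any probability measure $Q$ and $r\in(0,1]$, a subset of $\mathcal F$ with pairwise disagreement $Q[f\ne f']>r$ has at most $e(d+1)(2e/r)^d$ elements.*

**Fact 2** (Vapnik and Chervonenkis, 1971; Anthony and Shawe-Taylor, 1993). *Let $\mathcal A$ be a class of events with growth function $G$. Let $\hat Q$ be the empirical measure of $N$ i.i.d. draws from $Q$. For $s>0$,*
$$\mathbb P\Big[\sup_{A\in\mathcal A}|\hat Q(A)-Q(A)|>s\Big]\le4G(2N)e^{-Ns^2/8},$$
$$\mathbb P\big[\exists A\in\mathcal A:\ Q(A)\ge s,\ \hat Q(A)<Q(A)/2\big]\le4G(2N)e^{-Ns/16}.$$

**Fact 3** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1, specialized to VC classes). *Let $\mathbb Gg=k^{-1/2}\sum_{j=1}^k(g(z_j)-\mathbb Eg)$ for i.i.d. $z_j$. Then $\mathbb E\sup_{f\in\mathcal F}|\mathbb Gg_f|\le C$. Moreover, for $0<r\le1/2$,*
$$\mathbb E\sup_{f,f'\in\mathcal F:\ \|f-f'\|\le r}|\mathbb G(f-f')|\le C\Big(r\sqrt{\log(1/r)}+\frac{\log(1/r)}{\sqrt k}\Big).$$

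**Fact 4** (Esseen, 1968). *Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors whose finite support affinely spans $\mathbb R^r$. Then $\sup_x\mathbb P[\xi_1+\dots+\xi_N=x]\le C'N^{-r/2}$, where $C'$ depends only on the law of $\xi_1$.*

**Lemma 3.** *Let $\xi_1,\dots,\xi_k\in\{-1,0,1\}$ be i.i.d., and put $\varrho=k\,\mathbb P[\xi_1\ne0]$ and $\Delta=k\,\mathbb E\xi_1$. With the convention $0/0=0$,*
$$\mathbb P\Big[\sum_j\xi_j=0\Big]\le\sqrt{\frac2{1+\varrho}}\;e^{-\Delta^2/(2\varrho)}.$$

**Proof.** The case $\varrho=0$ is immediate. Otherwise let $\beta=\Delta/\varrho$, and let $N\sim\mathrm{Bin}(k,\varrho/k)$ count the nonzero terms. If $N$ is odd, the sum cannot vanish. If $N$ is even, it vanishes with conditional probability
$$\binom N{N/2}2^{-N}(1-\beta^2)^{N/2}\le(N+1)^{-1/2}(1-\beta^2)^{N/2}.$$
We have $\mathbb E(N+1)^{-1}\le\min\{1,1/\varrho\}\le2/(1+\varrho)$ and $\mathbb E(1-\beta^2)^N\le e^{-\varrho\beta^2}$. Cauchy–Schwarz completes the proof. ∎
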